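\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{Limits of Convex-hull Guarantees for Data-driven Policies in Two-stage Stochastic Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a two-stage stochastic linear program is solved for many first-stage right-hand sides, the earlier solves can be turned into a policy. Sharma and Gangammanavar construct one with an optimality guarantee on the convex hulls of solved right-hand sides that share a basis. We ask how much any such guarantee can cover. Let a fixed number $k\ge2$ of right-hand sides vary uniformly over a box, let the optimal value have at most $L\ge 2^k$ affine pieces, and let the recourse function be accessible only through solves. For small $\varepsilon$ and $L\ge\varepsilon^{1-k/2}$, certifying exact optimality for all but an expected fraction $\varepsilon$ of the right-hand sides requires, in the worst case, $\Omega(L\varepsilon^{-k/2})$ random solves or $\Omega(L\varepsilon^{1-k/2})$ adaptively chosen ones. Convex hulls taken within the pieces attain both bounds up to a factor $O((L/\varepsilon)^\delta)$, for every $\delta>0$. For $k\le4$ we also obtain bounds that match in this sense for smaller $L$. The upper bounds rest on a new inequality for power diagrams in a cube: the cellwise convex hulls of $n$ uniform points miss an expected volume $O(L^\delta(L/n)^{2/k-\delta})$. The classical theory of random polytopes, applied to each cell, gives only the exponent $2/(k+1)$.
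\end{abstract}

\section{Introduction}
Consider a family of two-stage stochastic linear programs (2-SLPs)
\begin{equation}\label{eq:slp}
\begin{split}
v(b)=\min~& f(x):=c^\top x+\EE[Q(x,\tilde\omega)]\\
\text{s.t.}~& x\in\cX(b):=\{x\ge0 \mid Ax=(b,b^0)\},
\end{split}
\end{equation}
where $Q(x,\omega)$ is the optimal value of a second-stage linear program with fixed recourse. The right-hand sides $b^0$ are fixed. The other $k$ vary over a box, which we scale to $\cB=[0,1]^k$. We assume that there are finitely many scenarios, that each $\cX(b)$ is nonempty and compact, and that $f$ is finite on it. Then $v$ is convex and piecewise affine on $\cB$. We call its full-dimensional regions of linearity \emph{cells}.

\citet{SG} solve \eqref{eq:slp} at $n$ right-hand sides by a decomposition method, group these by optimal basis, and fit a piecewise linear difference-of-convex policy. Their Theorem~1 asserts that the policy is optimal on the convex hull of each group. Outside the hulls it may be suboptimal or infeasible. This leaves two questions. How many solves are needed before the hulls cover most of $\cB$? Could another method obtain a substantially larger guarantee from the same kind of data?

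The lower bounds below show that, in the worst case over programs with many cells, no method can. To see that they are tight, we must also rule out that most cells are close to ellipsoids, the shapes that convex hulls fill most slowly. A single cell can be as round as one likes. We prove that the cells of a convex function are, on average and up to a factor $L^\delta$, no harder to fill than cylinders.

\subsection{Relations to Parametric Optimization and Random Polytopes}
The decomposition of right-hand sides by optimal basis goes back to \citet{WW}. \citet{Nem} study exact and approximate solution sets for such parametric programs, and \citet{MRN} learn the relevant bases from samples. When the whole linear program is at hand, a stored basis can be tested at a new right-hand side, so one solve certifies the entire region of that basis. A decomposition method returns only some cuts of the recourse function. An undiscovered cut may then invalidate a basis of the master problem, and this is the situation we study.

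Let there be $L$ cells and $n$ uniform samples. Two estimates of the expected volume missed by the hulls follow from known results. Among convex bodies of given volume, ellipsoids are the hardest to fill \citep{Gro}, and the missed fraction then has order $n^{-2/(k+1)}$ \citep[see][]{BL}. Summing over the cells gives $O((L/n)^{2/(k+1)})$. For a fixed polytope, the missed fraction is asymptotic to a multiple of its number of flags times $n^{-1}\log^{k-1}n$ \citep{BB}. This gives $O(L^{\lceil k/2\rceil}n^{-1}\log^{k-1}n)$ as $n\to\infty$.

The closest earlier work is that of \citet{Rev}, who use cellwise hulls to classify without error. The sequential procedure in Section~\ref{sec:model} is their conservative hull-based classifier. Their bounds in dimension at least two are asymptotic flag bounds, and their minimax lower bound is for dimension one. \citet{RSW} study random points on the boundary of a fixed polytope, also asymptotically. Our estimates are uniform in $L$ and $n$. Requiring correctness on a declared region is the selective classification model of \citet{EW}.

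We use Macbeath regions \citep{Mac} and the covering technique of \citet{ELR} and \citet{BL}. The division of objects into those that cross a slab and those that end in it comes from segment trees \citep{CEGS}. The overlap argument in Section~\ref{sec:wet} is in the spirit of covering lemmas for sections of convex functions \citep{CG}. Our example has two mutually adjacent families of cells, as do the classical Voronoi diagrams of quadratic complexity \citep[see][]{Klee}.

\subsection{Contributions}
Throughout, $k\ge2$ is fixed, $L\ge2^k$, and $\varepsilon$ is small. The number $\varepsilon$ is a fraction of right-hand sides, and optimality always means exact optimality.
\begin{enumerate}
\item In Section~\ref{sec:lower} we prove lower bounds for all randomized methods that learn the recourse function through solves. With
\[
\Psi(L,\varepsilon):=L\cdot\min\{L,\varepsilon^{1-k/2}\},
\]
they need $\Omega(\Psi/\varepsilon)$ uniform solves, or $\Omega(\Psi)$ chosen solves, to certify all but an expected fraction $\varepsilon$ of $\cB$.
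\item In Section~\ref{sec:upper} we bound the total wet part of the cells of any convex piecewise affine function on $\cB$ (Theorem~\ref{thm:wet}). At the price of a factor $L^\delta$, the exponent $2/(k+1)$ improves to any number below $2/k$. No exponent above $2/k$ is possible.
\item We conclude that convex hulls are optimal up to a factor $O((L/\varepsilon)^\delta)$ whenever $L\ge\varepsilon^{1-k/2}$ or $k\le4$ (Theorem~\ref{thm:main}). For $k=3$ and $L\approx1/\varepsilon$, the worst-case number of uniform solves is $\varepsilon^{-5/2+o(1)}$. The two known estimates both lead to $\varepsilon^{-3+o(1)}$.
\end{enumerate}

\subsection{A Motivating Example}
Here is an informal picture for $k=3$. Take a prism over a regular $D$-gon and slice it into $m\ge D$ thin coins. The space around the prism can be filled by $D$ further cells, each of which touches every coin. There are then $L\approx m$ cells, and the coins have about $LD$ disjoint corners, each of volume about $1/(LD^3)$. Together the corners have volume $\varepsilon\approx D^{-2}$. Each corner can hide a cut that is invisible from all right-hand sides outside it. A method must therefore solve in most corners, which takes $L\varepsilon^{-1/2}$ chosen solves or $L\varepsilon^{-3/2}$ random ones.

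\subsection{Notations and Background}
We write $|S|$ for volume and $\#S$ for cardinality. A finite set $\cF$ of affine functions on $\RR^k$, with $v=\max\cF$, defines a \emph{diagram}, also known as a power diagram. The cell of $\ell\in\cF$ is $\{b\in\cB\mid \ell(b)=v(b)\}$. Functions whose cells have no interior are discarded.

The cells of a diagram with $L$ cells can be triangulated by $O(L^{\lceil k/2\rceil})$ simplices in total. For $k=2$ this follows from Euler's formula. In general, the cells are projections of facets of a $(k+1)$-polytope with at most $L+2k+1$ facets. Its number of flags is at most that of the dual cyclic polytope \citep{BE}, and we take the barycentric subdivision.

For a closed convex set $K$ and $b\in K$, the centered \emph{Macbeath region} and its volume are
\[
M_K(b):=\{z\mid b+z\in K,\ b-z\in K\},\qquad u_K(b):=|M_K(b)|.
\]
We call $\{u_K\le t\}$ the \emph{wet part} of $K$. The \emph{level} of $b$ is its last coordinate $b_k$. For a convex body $K$, let $K[\lambda]$ be its $(k-1)$-dimensional slice at level $\lambda$. Let $d_K(b)$ be the distance from $b_k$ to the nearer of the lowest and highest levels of $K$, and put
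\[
e_K(b):=\max\{z_k\mid z\in M_K(b)\}\le d_K(b).
\]
In a diagram, $M(b),u(b),d(b),e(b)$ refer to the cell that has $b$ in its interior. Cell boundaries have measure zero and are ignored.

\section{Policies with Guarantees}\label{sec:model}
A \emph{solve} at $b$ reveals $f$ in an infinitesimal neighborhood of $\cX(b)$. Formally, two programs with the same first-stage data give the same answer if and only if their objectives agree on some neighborhood of $\cX(b)$. The answer determines the optimal solutions, the optimal value, the first-stage multipliers, and every optimality cut that the L-Shaped method could generate at $b$.

A \emph{method} knows $k$, $L$ and the first-stage data. It performs solves, may use randomness, and returns a policy $\phi$ and a set $\cR\subseteq\cB$. It is \emph{sound} if, on every program with at most $L$ cells, with probability at least $3/4$ the decision $\phi(b)$ is optimal for almost every $b\in\cR$. Its \emph{gap} is the supremum of $\EE|\cB\setminus\cR|$ over these programs.

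A \emph{static} method solves $n$ independent uniform right-hand sides. Let $N_{\rm stat}(L,\varepsilon)$ be the least $n$ for which some sound static method has gap at most $\varepsilon$. A \emph{sequential} method chooses each right-hand side freely, in light of earlier answers. Let $N_{\rm seq}(L,\varepsilon)$ be the infimum of the worst-case expected number of solves over sound sequential methods with gap at most $\varepsilon$.

\subsection{The Convex-hull Policy}
A uniform right-hand side is almost surely interior to a cell. The multiplier of the $k$ varying constraints is then $\nabla v(b)$, which identifies the cell. Group $n$ solved right-hand sides by this multiplier, and let $\cH_n$ be the union of the convex hulls of the groups. If $b=\sum_i\lambda_ib^i$ is a convex combination within one group, then $x=\sum_i\lambda_ix^\star(b^i)$ is feasible and
\[
f(x)\le\sum_i\lambda_iv(b^i)=v(b).
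\]
So $x$ is optimal, and $\cR=\cH_n$ gives a static method that never errs.

The sequential version draws the same $n$ points one at a time and solves only those outside the current hulls. A skipped point would not have changed any hull, so the final set is again $\cH_n$.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $\delta>0$. There are $c_k,\varepsilon_k>0$, depending only on $k$, and $C=C(k,\delta)$ such that, for $L\ge2^k$ and $0<\varepsilon\le\varepsilon_k$,
\begin{align*}
c_k\,\Psi(L,\varepsilon)/\varepsilon\ &\le\ N_{\rm stat}(L,\varepsilon)\ \le\ C(L/\varepsilon)^\delta\,L\varepsilon^{-k/2},\\
c_k\,\Psi(L,\varepsilon)\ &\le\ N_{\rm seq}(L,\varepsilon)\ \le\ C(L/\varepsilon)^\delta\,L\varepsilon^{1-k/2}.
\end{align*}
The convex-hull policy attains the upper bounds. If $L\ge\varepsilon^{1-k/2}$ or $k\le4$, it comes within a factor $O((L/\varepsilon)^\delta)$ of both lower bounds.
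\end{theorem}

We prove the lower bounds in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

\begin{remark}
The function $v$ is affine on the hull of right-hand sides with a common optimal basis. Hence the hulls of \citet{SG} are contained in $\cH_n$. Suppose that the extensive form has a unique, nondegenerate optimal solution for almost every $b$. Then grouping by its bases gives exactly $\cH_n$, almost surely. Indeed, the average of two solutions from one cell is optimal at the midpoint of their right-hand sides, and its support is the union of theirs, so the two supports coincide. Without this assumption, our upper bounds refer to grouping by multipliers.
\end{remark}

\begin{remark}
The finite-round argument of \citet[Theorem~2]{SG} identifies the affine piece of each cell from one affinely independent set of solves. For $k\ge3$, Theorem~\ref{thm:main} shows that no bounded number of solves per cell can certify where these pieces are valid. This does not conflict with their stopping rule, which estimates how often the policy errs and does not say where.
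\end{remark}

\section{Lower Bounds for Two-Stage Stochastic Linear Programming}\label{sec:lower}
We construct a base program and many variants of it. Each variant has one more cut, which can be seen only from a small set of right-hand sides.

\begin{lemma}\label{lem:family}
Let $k\ge2$ and $L\ge2^k$, and let $\mu>0$ be sufficiently small in terms of $k$. There are programs $P_0,\dots,P_V$ with the same first-stage data and at most $L$ cells each, and pairwise disjoint compact sets $S_1,\dots,S_V\subseteq\cB$, such that $V=\Omega_k(\Psi(L,\mu))$ and, for each $\nu\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $\mu/V\le|S_\nu|\le2\mu/V$;
\item solves of $P_0$ and $P_\nu$ at any $b\notin S_\nu$ give the same answer;
\item for almost every $b\in S_\nu$, the programs $P_0$ and $P_\nu$ have no common optimal solution.
\end{enumerate}
\end{lemma}

\begin{proof}
We build the cells first, then their corners, and then the programs.

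\textbf{Cells:} Put $\kappa=1/(24\cdot3^{k-2}k!)$ and assume $\mu\le\kappa/4$. Let $m=\lfloor L/4\rfloor$, and let $D$ be the largest integer with $D^2\le\kappa/\mu$ and $D^{k-2}\le L/4$. Then $D\ge2$. Let
\[
\sigma_D(t)=\max_{1\le j\le D}\Big\{\frac{2j-1}{D}\,t-\frac{j(j-1)}{D^2}\Big\},
\]
which interpolates $t^2$ at $0,1/D,\dots,1$. Define
\[
\Phi(b)=\frac1{4k}\sum_{l=1}^{k-2}\sigma_D(b_l),\qquad
g(b)=\max\Big\{\Phi(b)+\tfrac14-b_{k-1},\ \tfrac14\sigma_m(b_k)\Big\}.
\]
The function $g$ is a maximum of $D^{k-2}+m\le L/2$ affine functions. Let $\ell_i$ be the $i$-th affine piece of $\frac14\sigma_m(b_k)$. Its cell is
\[
K_i=\Big\{b\in\cB\ \Big|\ \tfrac{i-1}m\le b_k\le\tfrac im,\ \zeta_i(b)\ge0\Big\},\qquad
\zeta_i:=b_{k-1}-\tfrac14+\ell_i-\Phi .
\]

\textbf{Corners:} For $j\in\{1,\dots,D-1\}^{k-2}$, put
\[
T_j(b)=\frac1{4k}\sum_{l=1}^{k-2}\Big(\frac{2j_l}Db_l-\frac{j_l^2}{D^2}\Big),\qquad
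\rho_j(b)=\sum_{l=1}^{k-2}\Big|b_l-\frac{j_l}D\Big|.
\]
For $k=2$ there is a single index $j$ and the sums are zero. We have $\Phi-T_j\ge\rho_j/(4kD)$, with equality when $\rho_j\le1/D$. The function $\psi_{ij}:=\zeta_i+\Phi-T_j$ is affine. For odd $i$ and $0<\eta\le1/(12kD^2)$, consider the cap
\[
C_{ij}=K_i\cap\{\psi_{ij}\le\eta\}.
\]
On this cap, $\rho_j\le4kD\eta\le1/(3D)$. Hence the $V=\lceil m/2\rceil(D-1)^{k-2}$ caps are pairwise disjoint. The maximality of $D$ gives $V=\Omega_k(\Psi(L,\mu))$.

Replacing the coordinate $b_{k-1}$ by $\zeta_i$ preserves volume. It maps $C_{ij}$ onto the product of an interval of length $1/m$ and the pyramid $\{\zeta_i\ge0,\ \zeta_i+\rho_j/(4kD)\le\eta\}$. The constraint $0\le b_{k-1}\le1$ removes nothing, because $\zeta_i$, $\ell_i$ and $\Phi$ lie in $[0,\frac14]$ there. So every cap has volume
\[
\tau=\frac{\eta\,(8kD\eta)^{k-2}}{(k-1)!\,m}.
\]
At the largest admissible $\eta$ we have $V\tau\ge\kappa/D^2\ge\mu$. Choose $\eta$ so that $V\tau=\mu$.

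For $\vartheta>0$, set $\tilde\ell_{ij}=\ell_i+\vartheta(\eta-\psi_{ij})$ and $S_{ij}=\{b\in\cB\mid\tilde\ell_{ij}(b)\ge g(b)\}$. Since $g\ge\ell_i$, these compact convex sets decrease to $C_{ij}$ as $\vartheta\downarrow0$. Fix $\vartheta$ so small that they are pairwise disjoint, that $|S_{ij}|\le2\tau$, and that $\tilde\ell_{ij}-g\le1$ on $\cB$. Number the pairs $(i,j)$ by $\nu=1,\dots,V$. This gives (a).

\textbf{Programs:} Let $x=(x',x_{k+1},x_{k+2})\ge0$, with $c=0$ and the constraints $x'=b$ and $x_{k+1}+x_{k+2}=1$. Take the recourse functions
\[
Q_0(x)=g(x')+x_{k+1},\qquad Q_\nu(x)=\max\{Q_0(x),\ \tilde\ell_\nu(x')-x_{k+1}\}.
\]
Each is a maximum of affine functions. It is therefore the value of a second-stage linear program with one scenario and complete recourse.

In $P_0$ the unique optimum has $x_{k+1}=0$ and value $g(b)$. In $P_\nu$ it has $x_{k+1}=\frac12\max\{0,\tilde\ell_\nu(b)-g(b)\}$, and the value function is $\max\{g,(g+\tilde\ell_\nu)/2\}$. Thus every program has at most $L$ cells. If $b\notin S_\nu$, then $\tilde\ell_\nu(b)<g(b)$, so $Q_\nu=Q_0$ near $\cX(b)$. This is (b). Finally, $\tilde\ell_\nu-g$ is concave, nonnegative on $S_\nu$, and positive somewhere in the cap. It is therefore positive on the interior of $S_\nu$, which gives (c).
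\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:family} with $\mu=8\varepsilon$. Take a sound method with gap at most $\varepsilon$. Run it on all the programs with the same random choices, including the same sample if it is static. Let $\pi_\nu$ be the probability that the run on $P_0$ solves a point of $S_\nu$.

With probability at least $\frac12-\pi_\nu$, that run solves no point of $S_\nu$ and the guarantees on both $P_0$ and $P_\nu$ are correct. By (b), the two runs then have the same output. By (c), $\cR\cap S_\nu$ is then a null set. Hence, on $P_0$,
\[
\varepsilon\ \ge\ \EE|\cB\setminus\cR|\ \ge\ \frac{8\varepsilon}V\sum_{\nu=1}^V\Big(\frac12-\pi_\nu\Big),
\]
so $\sum_\nu\pi_\nu\ge3V/8$. Since the sets $S_\nu$ are disjoint, the expected number of solves is at least $3V/8$. For a static method, $\sum_\nu\pi_\nu\le n\sum_\nu|S_\nu|\le16n\varepsilon$, so $n\ge3V/(128\varepsilon)$.
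\end{proof}

\section{Coverage of the Convex-hull Policy}\label{sec:upper}
A right-hand side $b$ is likely to be covered once $n\,u(b)$ is large. The upper bounds thus reduce to the following geometric statement.

\begin{theorem}[Wet part of a diagram]\label{thm:wet}
Let $k\ge2$, $0<p<2/k$ and $\delta>0$. There is $C=C(k,p,\delta)$ such that every diagram in $[0,1]^k$ with at most $L$ cells satisfies
\[
|\{b\in\cB\mid u(b)\le t\}|\ \le\ C\,L^\delta\,(Lt)^p\qquad\text{for all }t>0.
\]
\end{theorem}

The statement fails for $p>2/k$. Indeed, take $L\ge\mu^{1-k/2}$ in the construction of Lemma~\ref{lem:family}. If $b$ lies in a cap, then so does half of $b+M(b)$, and hence $u(b)\le2\tau$. The caps have total volume $\mu=\Omega_k((L\tau)^{2/k})$, and $L$ can be taken polynomial in $1/\mu$.

The proof of Theorem~\ref{thm:wet} is an induction on $k$ through horizontal slices. The difficulty is that a cell with a large vertical extent appears in many slices, and may shape many cells of small extent. We show that it does so in only two ways. Either the small cell is locally an intersection of two cylinders, which has a small wet part, or the tall cells have a comparable wet part themselves.

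\subsection{Estimates for One Convex Body}
The four lemmas in this subsection are proved in Appendix~\ref{app}. The first two are standard.

\begin{lemma}\label{lem:mac}
Let $K\subset\RR^k$ be a convex body and let $a,b$ be interior points. We omit the subscript $K$.
\begin{enumerate}[label=(\alph*)]
\item If $b\in a+\frac12M(a)$, then $\frac12M(a)\subseteq M(b)\subseteq\frac32M(a)$ and $d(b)\ge d(a)/2$.
\item If $a+\frac12M(a)$ meets $b+\frac12M(b)$, then $b+M(b)\subseteq a+5M(a)$.
\item If $u(b)\le t\le4^{-k}|K|$, there is an interior point $a'$ with $u(a')=t$, $d(a')\ge d(b)/2$ and $b\in a'+M(a')$.
\item $u(b)\ge\frac2k\,e(b)\,u_{K[b_k]}(b)$.
\item If $Z\supseteq K$ is a convex body, then $u(b)\le u_Z(b)\le u(b)+2|Z\setminus K|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:simplex}
Let $0<p<1$. Suppose that polytopes in $\RR^k$ with disjoint interiors and total volume $w$ are triangulated by $N$ simplices in all. Then their wet parts $\{u\le t\}$ have total volume at most $C(k,p)\,(Nt)^pw^{1-p}$.
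\end{lemma}

The next lemma says that few points have a Macbeath region of small vertical extent. It follows from the Brunn--Minkowski inequality. Its exponent $2$ is the source of the exponent $2/k$.

\begin{lemma}\label{lem:height}
For a convex body $K\subset\RR^k$ with $k\ge2$, an interval $J$, and $s,\xi>0$,
\[
|\{b\in K\mid b_k\in J,\ d_K(b)\ge s,\ e_K(b)<\xi s\}|\le C(k)\,\xi^2\,|\{b\in K\mid \operatorname{dist}(b_k,J)\le s\}|.
\]
\end{lemma}

\begin{lemma}\label{lem:planar}
Let $k\ge2$ and $0<p<2/k$. Let $K\subset\RR^k$ be a convex body and $\Pi$ a two-dimensional subspace. Suppose that every two-dimensional section of $K$ by a translate of $\Pi$ is a polygon with at most $N$ edges. Then $|\{u_K\le t\}|\le C(k,p,N)\,t^p|K|^{1-p}$.
\end{lemma}

\subsection{A Cell and Its Neighbors}
We now use the fact that the cells come from one convex function $v=\max\cF$. For $\theta>0$, define
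\[
\Sigma_\theta(b):=\{z\in\RR^k\mid v(b+z)+v(b-z)-2v(b)\le2\theta\}.
\]
These sets increase with $\theta$ and contain $M(b)$. For $\cS\subseteq\cF$ and the cell $K$ of some $\ell\in\cS$, let $K^\cS\supseteq K$ be the cell of $\ell$ in the diagram of $\cS$. Put $r:=5k$.

\begin{lemma}\label{lem:local}
Let $0<p'<2/k$ and $\alpha\ge1$. There are $C_0=C_0(k,p')$, independent of $\alpha$, and $R=R(k,\alpha)\ge1$ with the following property. Let $K$ be the cell of $\ell\in\cS\subseteq\cF$, let $a$ be interior to $K$, and put $M=M_K(a)$ and $t=|M|$. Then at least one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $|\{b\in K\cap(a+5M)\mid u_K(b)\le t/\alpha\}|\le C_0\,\alpha^{-p'}t$.
\item $u_{K^\cS}(a)\le R^kt$.
\item There are $\theta>0$ and a set $U\subseteq\cB\cap(a+rM)$ with $|U|\ge t/(4\alpha)$ that meets only cells of functions in $\cF\setminus\cS$, such that
\[
R^{-1}M\subseteq\Sigma_\theta(b)\subseteq RM\qquad\text{for all }b\in U.
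\]
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $a=0$. By John's theorem there is a centered parallelepiped $W$ with $5M\subseteq W\subseteq rM$. The function $h=v-\ell$ is convex and nonnegative on $\RR^k$, and it vanishes on $K$. For $\theta\in[0,\infty]$, put
\[
G_\theta=\{h\le\theta\},\qquad K_\theta=W\cap K^\cS\cap G_\theta .
\]
Then $K_0=W\cap K$ and $M\subseteq K_\theta\subseteq rM$. The volume $|K_\theta|$ is continuous in $\theta$, because $\{h=\theta\}$ is a null set for $\theta>0$. If possible, choose a finite $\theta$ with $|K_\theta\setminus K_0|=t/(2\alpha)$. Otherwise take $\theta=\infty$, in which case $|K_\theta\setminus K_0|\le t/(2\alpha)$. Set
\[
\gamma=\frac1{4k\alpha r^k},\qquad R_0=\frac{2r}\gamma,\qquad R=(r+1)R_0 .
\]
Shrinking a convex subset of $rM$ by the factor $1-\gamma$ reduces its volume by at most $k\gamma r^kt=t/(4\alpha)$. There are three cases.

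\textbf{Case 1: $M_{K^\cS}(0)\subseteq R_0M$.} Then (ii) holds.

\textbf{Case 2: $M_{G_\theta}(0)\subseteq R_0M$.} Then $\theta$ is finite. Let $U=\big((1-\gamma)K_\theta\big)\setminus K$, so that $|U|\ge t/(4\alpha)$. On $U$ we have $v>\ell=\max\cS$, so $U$ meets only cells of functions outside $\cS$.

Fix $b\in U$. If $z\in\gamma M$, then $b\pm z\in K_\theta$, so $h(b\pm z)\le\theta$. The functions $v$ and $h$ have the same second differences, and $h(b)\ge0$. Hence $z\in\Sigma_\theta(b)$.

Conversely, let $z\in\Sigma_\theta(b)$. Then $h(b+z)+h(b-z)\le2\theta+2h(b)\le4\theta$, so $h(b\pm z)\le4\theta$. Also $-b/r\in M$, so $h(-b/r)=0$. Since
\[
\pm\frac z{r+1}=\frac1{r+1}(b\pm z)+\frac r{r+1}\Big(-\frac br\Big),
\]
convexity gives $h(\pm z/(r+1))\le\theta$. Thus $z\in(r+1)M_{G_\theta}(0)\subseteq RM$. As $R^{-1}\le\gamma$, (iii) holds.

\textbf{Case 3: neither inclusion holds.} Choose $z^1\in M_{K^\cS}(0)$ and $z^2\in M_{G_\theta}(0)$, both outside $R_0M$. Let
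\[
Z=W\cap(K_\theta+\RR z^1)\cap(K_\theta+\RR z^2)\ \supseteq\ K_\theta .
\]
Write $z\in Z$ as $z'+\lambda z^1$ with $z'\in K_\theta$. Then $\lambda z^1\in2rM$, so $|\lambda|\le2r/R_0=\gamma$. Therefore
\[
(1-\gamma)z=(1-\gamma)z'+\gamma\cdot\frac{(1-\gamma)\lambda}\gamma z^1\in K^\cS .
\]
In the same way, $(1-\gamma)z\in G_\theta$. So $(1-\gamma)Z\subseteq K_\theta$, and $|Z\setminus K_0|\le t/(4\alpha)+t/(2\alpha)\le t/\alpha$.

Let $b\in K_0$ satisfy $u_K(b)\le t/\alpha$. Lemma~\ref{lem:mac}(e) gives $u_{K_0}(b)\le t/\alpha$, and then $u_Z(b)\le3t/\alpha$. Take a two-dimensional subspace $\Pi$ containing $z^1$ and $z^2$. A section of $Z$ parallel to $\Pi$ is a section of $W$ intersected with two strips, so it has at most $2k+4$ edges. By Lemma~\ref{lem:planar}, the set of such points $b$ has volume at most
\[
C(k,p')\,(3t/\alpha)^{p'}(r^kt)^{1-p'}=C_0\,\alpha^{-p'}t .
\]
Since $K\cap5M\subseteq K_0$, (i) holds.
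\end{proof}

\subsection{The Wet Part of a Diagram}\label{sec:wet}
\begin{proof}[Proof of Theorem~\ref{thm:wet}]
For $k=2$, apply Lemma~\ref{lem:simplex} with $N=O(L)$. Let $k\ge3$ and assume the theorem in dimension $k-1$. Fix $0<\beta<p<p'<2/k$ and $\delta>0$. Put $q=2p/(2-p)$, so that $q<2/(k-1)\le1$. Constants may depend on these fixed numbers and on their displayed arguments. Define
\[
\omega(s,t)=|\{b\in\cB\mid d(b)\ge s,\ u(b)\le t\}|,\qquad
\Lambda=\sup_{s,t>0}s^\beta t^{-p}\omega(s,t).
\]
The number $\Lambda$ is finite by Lemma~\ref{lem:simplex}, since $\omega(s,t)=0$ for $s>1/2$. We claim that
\begin{equation}\label{eq:claim}
\Lambda\le CL^{p+\delta}.
\end{equation}
This suffices. The points with $d(b)<t$ have volume at most $2Lt$. So, for $Lt\le1$,
\[
|\{u\le t\}|\le\omega(t,t)+2Lt\le C'L^{\delta+\beta}(Lt)^{p-\beta},
\]
and the resulting bound is trivial for $Lt>1$. The pair $(p-\beta,\delta+\beta)$ can be any pair allowed in the theorem.

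To prove \eqref{eq:claim}, let $\alpha,H\ge1$ be constants to be chosen later. Fix $0<s\le1/2$ and $t>0$, and put $w=Hs$. We estimate $\omega(s,t/\alpha)$.

\textbf{Covering:} Call $a+\frac12M(a)$ the \emph{core} of $a$. It lies in the interior of the cell of $a$. Let $\cA$ be a maximal set of points with $u(a)=t$, $d(a)\ge s/2$ and pairwise disjoint cores. Each core has volume $2^{-k}t$. By Lemma~\ref{lem:mac}(a), its points satisfy $u\le2^kt$ and $d\ge d(a)/2$. Hence
\begin{equation}\label{eq:all}
t\,\#\cA\le2^k\omega(s/4,2^kt)\le C_1\Lambda s^{-\beta}t^p .
\end{equation}
For the same reason, $\cA_0=\{a\in\cA\mid d(a)>w\}$ satisfies
\begin{equation}\label{eq:zero}
t\,\#\cA_0\le2^k\omega(w/2,2^kt)\le C_1\Lambda w^{-\beta}t^p .
\end{equation}
The cells of volume less than $4^kt$ have total volume at most $\min\{1,4^kLt\}\le4^k(Lt)^p$. Let $b$ lie in any other cell, with $d(b)\ge s$ and $u(b)\le t/\alpha$. By Lemma~\ref{lem:mac}(c), the maximality of $\cA$, and Lemma~\ref{lem:mac}(b), we have $b\in a+5M(a)$ for some $a\in\cA$ in the same cell.

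\textbf{Slabs:} Let $J_i=[iw,(i+1)w)$ for $0\le i\le1/w$, and let $J_i^\rho$ be the closed $\rho w$-neighborhood of $J_i$. Let $\cS_i$ consist of the functions whose cell has its lowest or highest level in $J_i^{r+1}$. With $L_i=\#\cS_i$, we have
\begin{equation}\label{eq:short}
\sum_iL_i\le2(2r+4)L .
\end{equation}
Let $a\in\cA\setminus\cA_0$ have its level in $J_i$. Since $e(a)\le d(a)\le w$, the function of its cell belongs to $\cS_i$, and all levels of $a+rM(a)$ lie in $J_i^r$. Apply Lemma~\ref{lem:local} to $a$ with $\cS=\cS_i$. This divides $\cA\setminus\cA_0$ into sets $\cA_1,\cA_2,\cA_3$ on which (i), (ii), (iii) hold, respectively. We obtain
\begin{equation}\label{eq:rec}
\omega(s,t/\alpha)\le4^k(Lt)^p+C_0\alpha^{-p'}t\,\#\cA+5^kt\,(\#\cA_0+\#\cA_2+\#\cA_3).
\end{equation}

\textbf{Counting $\cA_2$:} Write $u^i,d^i,e^i$ for the quantities in the diagram of $\cS_i$, and put $T=(2R)^kt$. If $a\in\cA_2$ has its level in $J_i$, then its core is contained in $a+\frac12M_{K^{\cS_i}}(a)$. By (ii) and Lemma~\ref{lem:mac}(a), the core lies in
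\[
E_i=\{b\in\cB\mid b_k\in J_i^1,\ d^i(b)\ge s/4,\ u^i(b)\le T\}.
\]
Let $\xi=(Lt)^{p/2}$. Apply Lemma~\ref{lem:height} to every cell of the diagram of $\cS_i$. It shows that the points of $E_i$ with $e^i(b)<\xi s/4$ have volume at most $C\xi^2|J_i^2\cap[0,1]|$. Summed over $i$, this is $O(\xi^2)$.

At every other point of $E_i$, Lemma~\ref{lem:mac}(d) shows that the Macbeath region within the slice has $(k-1)$-dimensional volume at most $2kT/(\xi s)$. Each slice is a diagram in $[0,1]^{k-1}$ with at most $L_i$ cells. Put $\lambda_i=|J_i^1\cap[0,1]|$. By the induction hypothesis, these points have volume at most
\[
C\lambda_iL^\delta\big(L_iT/(\xi s)\big)^q .
\]
We have $\lambda_i\le3w$ and $\sum_i\lambda_i\le3$. H\"older's inequality and \eqref{eq:short} give $\sum_i\lambda_iL_i^q\le C(wL)^q$. Since $(1-p/2)q=p$, it follows that
\begin{equation}\label{eq:two}
t\,\#\cA_2\le2^k\sum_i|E_i|\le C\xi^2+CL^\delta(HLT/\xi)^q\le C_2(\alpha,H)\,L^\delta(Lt)^p .
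\end{equation}

\textbf{Counting $\cA_3$:} For $a\in\cA_3$ with level in $J_i$, let $U_a$ and $\theta_a$ be given by (iii). A point $b\in U_a$ has its level in $J_i^r$, while the lowest and highest levels of its cell lie outside $J_i^{r+1}$. So $d(b)\ge w$. Moreover $M(b)\subseteq\Sigma_{\theta_a}(b)\subseteq RM(a)$, so $u(b)\le R^kt$. The union of the sets $U_a$ therefore has volume at most $\omega(w,R^kt)$.

These sets have bounded overlap. Fix $b$. Among the points $a\in\cA_3$ with $b\in U_a$, let $a^*$ have the largest $\theta_a$. For each such $a$,
\[
R^{-1}M(a)\subseteq\Sigma_{\theta_a}(b)\subseteq\Sigma_{\theta_{a^*}}(b)\subseteq RM(a^*).
\]
Since $a\in b+rM(a)$, the core of $a$ lies in $b+(r+1)R^2M(a^*)$. The cores are disjoint and have volume $2^{-k}|M(a^*)|$, so there are at most $(2(r+1)R^2)^k$ of them. As $|U_a|\ge t/(4\alpha)$,
\begin{equation}\label{eq:three}
t\,\#\cA_3\le4\alpha\,(2(r+1)R^2)^k\,\omega(w,R^kt)\le C_3(\alpha)\,\Lambda w^{-\beta}t^p .
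\end{equation}

\textbf{Closing the estimate:} Insert \eqref{eq:all}, \eqref{eq:zero}, \eqref{eq:two} and \eqref{eq:three} into \eqref{eq:rec}. Multiply by $s^\beta(t/\alpha)^{-p}$, use $s^\beta\le1$, and take the supremum over $s$ and $t$. The result is
\[
\Lambda\le\Big[C_0C_1\alpha^{p-p'}+5^k\alpha^p\big(C_1+C_3(\alpha)\big)H^{-\beta}\Big]\Lambda+C_4(\alpha,H)\,L^{p+\delta}.
\]
Choose $\alpha$ so that the first term in brackets is at most $1/4$. Then choose $H$ so that the second is at most $1/4$. Neither choice depends on the diagram. Since $\Lambda$ is finite, \eqref{eq:claim} follows.
\end{proof}

\subsection{Static and Sequential Procedures}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
We pass from wet parts to random hulls as in \citet{BL}. Fix $b$ interior to a cell. The number $j$ of samples in $b+M(b)$ is binomial with parameters $n$ and $u(b)$. These samples lie in one cell and, given $j$, are uniform in a body symmetric about $b$. By the theorem of \citet{Wen}, for $j\ge1$ their hull misses $b$ with probability $2^{1-j}\sum_{i=0}^{k-1}\binom{j-1}i$. So for every $j\ge0$ this probability is at most $C(k)(3/4)^j$, and
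\[
\Pr(b\notin\cH_n)\le C(k)\,(1-u(b)/4)^n\le C(k)\exp(-nu(b)/4).
\]
Integrating over $b$ and using Theorem~\ref{thm:wet}, we get, for $0<p<2/k$ and $\delta'>0$,
\begin{equation}\label{eq:gap}
\EE|\cB\setminus\cH_n|\le C(k)\int_0^\infty|\{u\le4\lambda/n\}|\exp(-\lambda)\,d\lambda\le Bn^{-p},\qquad B=CL^{p+\delta'}.
\end{equation}
The static procedure with $n=\lceil(B/\varepsilon)^{1/p}\rceil$ therefore has gap at most $\varepsilon$. The sequential procedure has the same gap, and its expected number of solves is
\[
\sum_{j=0}^{n-1}\EE|\cB\setminus\cH_j|\le1+\frac{Bn^{1-p}}{1-p}\le1+\frac{n\varepsilon}{1-p}.
\]
Taking $p$ close to $2/k$ and $\delta'$ small gives the two upper bounds. If $L\ge\varepsilon^{1-k/2}$, then $\Psi=L\varepsilon^{1-k/2}$ and they match the lower bounds.

It remains to treat $k\le4$ and $L<\varepsilon^{1-k/2}$, where $\Psi=L^2$. Lemma~\ref{lem:simplex} with $N=O(L^2)$ gives \eqref{eq:gap} with $B=CL^{2p}$ for every $p<1$. The same computation, with $p$ close to $1$, gives $O(L^2\varepsilon^{-1-\delta})$ static solves and $O(L^2\varepsilon^{-\delta})$ sequential solves.
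\end{proof}

\begin{remark}
The upper bounds persist, with other constants, when right-hand sides are drawn from and measured by a density on $\cB$ that lies between two positive constants. Such a distribution is a mixture with a uniform component, and the proof can be applied to the samples from that component.
\end{remark}

\section{Conclusion}
Suppose that the recourse function is known only through solves and that exact optimality must be certified. For $k\le4$, and for every fixed $k$ once $L\ge\varepsilon^{1-k/2}$, no method improves on the worst-case number of solves of cellwise convex hulls by more than a factor $O((L/\varepsilon)^\delta)$. Solving only the uncovered right-hand sides saves a factor of about $1/\varepsilon$, and choosing the right-hand sides freely saves essentially nothing more.

Two questions remain open. For $k\ge5$ and $L$ much smaller than $\varepsilon^{1-k/2}$, our bounds do not match. We have also not determined whether the factor $L^\delta$ in Theorem~\ref{thm:wet} is needed. It matters when $L$ grows faster than every power of $1/\varepsilon$, where the classical bound $O(L\varepsilon^{-(k+1)/2})$ can be the smaller one.

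\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:mac}}
(a) Write $b=a+z$ with $z\in\frac12M(a)$. Then $b\pm\frac12M(a)\subseteq a+M(a)\subseteq K$, which gives the first inclusion. We have $a=\frac23b+\frac13(a-2z)$ and $a-2z\in K$, so $\frac23M(b)\subseteq M(a)$. Finally, $|z_k|\le e(a)/2\le d(a)/2$.

(b) Apply (a) at a common point to get $M(b)\subseteq3M(a)$. Then $b-a\in\frac12M(a)+\frac12M(b)\subseteq2M(a)$, and the claim follows.

(c) The function $u$ is continuous and $\int_Ku=2^{-k}|K|^2$. So some interior point $o$ has $u(o)\ge2^{-k}|K|$. At the midpoint of $b$ and $o$, the Macbeath region contains $\frac12M(o)$ and thus has volume at least $t$. Hence $u(a')=t$ for some $a'$ between $b$ and this midpoint. The point $2a'-b$ lies on the segment from $b$ to $o$, so $b\in a'+M(a')$. Since $d$ is concave and nonnegative, $d(a')\ge d(b)/2$.

(d) The set $M(b)$ contains two cones of height $e(b)$ over its slice at level zero, and that slice is $M_{K[b_k]}(b)$.

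(e) Clearly $M_K(b)\subseteq M_Z(b)$. If $z\in M_Z(b)\setminus M_K(b)$, then $b+z$ or $b-z$ lies in $Z\setminus K$. \qed

\subsection{Proof of Lemma~\ref{lem:simplex}}
Let $b$ lie in a simplex $\Delta$ of the triangulation. Let $\lambda_0,\dots,\lambda_k$ be its barycentric coordinates, with $\lambda_0$ the largest. Changing each $\lambda_i$, $i\ge1$, by at most $\lambda_i/k$ changes $\lambda_0$ by at most $\lambda_0$, so the point stays in $\Delta$. Hence $u(b)\ge u_\Delta(b)\ge c(k)|\Delta|\lambda_1\cdots\lambda_k$. Since $p<1$, this gives $\int_\Delta u^{-p}\le C|\Delta|^{1-p}$. By concavity, $\sum_\Delta|\Delta|^{1-p}\le N^pw^{1-p}$. Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:height}}
The claim is trivial for $\xi>1/2$, so let $\eta=\xi s\le s/2$. By the Brunn--Minkowski inequality, $\varphi(\lambda)=|K[\lambda]|^{1/(k-1)}$ is concave on the interval $[\lambda_-,\lambda_+]$ of levels of $K$. Split $J\cap[\lambda_-+s,\lambda_+-s]$ into consecutive intervals $I$ of length $s$, the last possibly shorter. Their $(s/2)$-neighborhoods $I^+$ have bounded overlap and lie within distance $s$ of $J$. It suffices to bound the contribution of each $I$ by $C(k)\xi^2\int_{I^+}\varphi^{k-1}$.

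The interval $I^+$ has length between $s$ and $2s$, and it is at distance at least $s/2$ from $\lambda_\pm$. By concavity and nonnegativity, the one-sided derivatives satisfy $|\varphi'|\le2\varphi/s$ on $I^+$. Consequently $\varphi\ge\bar\varphi/5$ there, where $\bar\varphi=\max_{I^+}\varphi$. For $\lambda\in I$, put
\[
\Delta(\lambda)=\varphi(\lambda)-\tfrac12\big(\varphi(\lambda-\eta)+\varphi(\lambda+\eta)\big)\le\tfrac\eta2\big(\varphi'(\lambda-\eta)-\varphi'(\lambda+\eta)\big).
\]
The integral of the last difference over $I$ is the difference of two integrals of $\varphi'$ over subintervals of $I^+$ of length $2\eta$. Hence $\int_I\Delta\le\frac\eta2\cdot4\eta\cdot2\bar\varphi/s=4\xi^2s\bar\varphi$.

Every point of $\frac12(K[\lambda-\eta]+K[\lambda+\eta])\subseteq K[\lambda]$ has $e_K\ge\eta$. By the Brunn--Minkowski inequality, this set has volume at least $(\varphi(\lambda)-\Delta(\lambda))^{k-1}$. So the points of $K[\lambda]$ with $e_K<\eta$ have volume at most $(k-1)\bar\varphi^{k-2}\Delta(\lambda)$. Integrating over $I$ gives at most
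\[
4(k-1)\,\xi^2s\,\bar\varphi^{k-1}\le4(k-1)5^{k-1}\xi^2\int_{I^+}\varphi^{k-1},
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:planar}}
For $k=2$ this follows from Lemma~\ref{lem:simplex}. Let $k\ge3$ and put $q=2p/(2-p)<2/(k-1)$. The statement is affinely invariant. We may therefore assume that $\Pi\subseteq\{z_k=0\}$, that the levels of $K$ fill $[0,1]$, and that the largest slice has volume $1$. Then $|K|\ge1/k$, and it suffices to show that $|\{u_K\le t\}|\le Ct^p$. The slices inherit the hypothesis. By induction, $|\{u_{K[\lambda]}\le t'\}|\le C(t')^q$ for $0<\lambda<1$ and $t'>0$.

Fix $s\in\{\frac14,\frac18,\dots\}$ and put $\xi=(t/s)^{p/2}$. The points with $s\le d_K\le2s$ lie in two slabs of width $s$. By Lemma~\ref{lem:mac}(d), such a point with $u_K(b)\le t$ satisfies
\[
e_K(b)<\xi s\qquad\text{or}\qquad u_{K[b_k]}(b)\le\frac{kt}{2\xi s}.
\]
By Lemma~\ref{lem:height}, the points of the first kind have volume at most $Cs\xi^2$. Those of the second kind have volume at most $Cs(t/(\xi s))^q$. Both bounds equal $Cs^{1-p}t^p$, and the sum over $s$ converges because $p<1$. \qed

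\end{document}
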